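\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Zeroth-Order Mirror Descent on the Ball: No Deterministic Schedule
Improves the Worst-Case Exponent, Except in Dimension One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zeroth-order mirror descent with Gaussian smoothing and independent
evaluation noise has error $O(T^{-1/4})$ on Lipschitz convex functions and
$O(T^{-1/3})$ on smooth ones. Lower bounds of these orders are known for
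adversarial gradient oracles. We prove them for the algorithm itself. The
algorithm starts at the centre of the unit ball of $\R^n$, $n\ge2$, and uses
any fixed strongly convex mirror map that is differentiable around the ball.
The noise is Gaussian, with standard deviation at least the Lipschitz or
smoothness constant. For each large horizon, one function defeats every
deterministic choice of step-sizes, smoothing radii and averaging weights.
With unit constants, a mirror map of bounded condition number and $T\ge n^2$,
the best worst-case expected errors have exact orders $n^{1/2}T^{-1/4}$ and
$n^{2/3}T^{-1/3}$. The best almost sure exponent for Lipschitz functions is
also $1/4$. For $n=1$, in contrast, a decreasing radius gives the Euclidean
algorithm expected error $O(T^{-1/2}\ln^{5/2}T)$ on Lipschitz functions.
\end{abstract}

\section{Introduction}
When only noisy values of a convex function are available, a common approach
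is to estimate the gradient of a smoothed function and pass the estimate to a
first-order method \cite{FKM,NS}. Paul, Mahindrakar and Kalaimani \cite{PMK}
study the resulting zeroth-order mirror descent (ZOMD) algorithm when the two
evaluations in each estimate carry independent noise. For a fixed smoothing
radius $\mu$, they prove almost sure convergence to a neighbourhood of the
optimal value and give a finite time bound. They also point out a trade-off.
For an unbiased oracle the neighbourhood shrinks with $\mu$, but the variance
of the estimate grows like $\mu^{-2}$. Balancing the two effects over $T$
iterations gives the familiar rates $T^{-1/4}$ for Lipschitz functions and
$T^{-1/3}$ for smooth functions \cite{FKM,ST,GK}.

This letter asks whether the trade-off belongs to the algorithm or to its
analysis. One could hope to escape it by using large radii to locate the
minimizer roughly and small radii to refine it, as in graduated optimization
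\cite{HLS}. Minimax lower bounds such as \cite{Sh} cannot settle the question.
Other algorithms attain $T^{-1/2}$ up to logarithms and a polynomial in the
dimension \cite{AFHKR,BLNR} (see \cite{cubic} for recent work on this
polynomial), so no minimax bound of order $T^{-1/4}$ holds for all large $T$.

The closest result is due to Hu, Prashanth, Gy\"orgy and Szepesv\'ari
\cite{HPGS}. They obtain the exponents $1/4$ and $1/3$ for all algorithms that
use an abstract gradient oracle, chosen adversarially subject to bounds on its
bias and variance. An analysis based only on those bounds therefore cannot do
better. However, their oracle need not be the Gaussian estimator of any
function. The distinction matters: their bounds hold already in dimension one,
where we show that the Gaussian estimator is much faster. We know of no
earlier lower bound of these orders for ZOMD itself that covers all schedules
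and arbitrarily long horizons.

Our hard functions have a gentle slope along the floor of a narrow valley. A
small radius loses the slope in the noise, and a large radius rarely samples
the floor. The maximum of a gentle and a steep function is also used in lower
bounds for adversarial noise \cite{RL,PPTG}. Those proofs hide the minimizer
from the algorithm, whereas here the schedule may be chosen with full
knowledge of the function. We show instead that the noise keeps the iterates
away from the minimizer, in the spirit of nonconvergence theorems for
stochastic approximation \cite{Pe}.

The results below concern the unit ball, a start at its centre, a fixed mirror
map, deterministic schedules, and Gaussian noise at least as large as the
Lipschitz or smoothness constant.
\begin{enumerate}
\item For $n\ge2$ and any $\omega(t)\to\infty$, there is one Lipschitz
function on which, under every schedule, the error almost surely exceeds
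$t^{-1/4}/\omega(t)$ infinitely often (Theorem~\ref{th:as}).
\item For $n\ge2$, we prove matching finite time lower and upper bounds for
both function classes. They also match in $n$ when the mirror map has bounded
condition number (Theorem~\ref{th:finite}).
\item For $n=1$, the Euclidean mirror map and Lipschitz functions, halving the
radius at regular intervals gives the rate $T^{-1/2}$ up to logarithms
(Theorem~\ref{th:one}).
\end{enumerate}

\section{Notation and Mathematical Preliminaries}
The norm $\norm{\cdot}$ is Euclidean, and $C$ denotes an absolute constant
whose value may change. Fix $L>0$. Let $\mathcal C_0$ be the class of convex
$L$-Lipschitz functions on $\R^n$. Let $\mathcal C_1$ be the class of convex
functions on $\R^n$ with $L$-Lipschitz gradient and $\norm{\nabla f(0)}\le L$.

For $u\sim\mathcal N(0,I_n)$ and $\mu>0$, put $f_\mu(x)=\E f(x+\mu u)$. By
\cite{NS}, if $f\in\mathcal C_i$, then $f_\mu$ is convex and
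\begin{gather}
f\le f_\mu\le f+L(\mu\sqrt n)^{i+1},\label{eq:smooth}\\
\nabla f_\mu(x)=\E\nabla f(x+\mu u)
=\E\frac{f(x+\mu u)-f(x)}{\mu}\,u.\label{eq:grad}
\end{gather}
Also, $\E\norm u^p\le(n+p)^{p/2}$ for $p\ge2$. We need two elementary
estimates.

\begin{lemma}[Paley--Zygmund]\label{lem:pz}
If $\E X\ge b>0$, then $\Prob(X\ge b/2)\ge b^2/(4\E X^2)$.
\end{lemma}

\begin{lemma}\label{lem:ball}
For $g\sim\mathcal N(0,I_m)$, $y\in\R^m$ and $b,\mu>0$,
\[
\Prob(\norm{y+\mu g}\le b)\le 2b/(\mu\sqrt m).
\]
\end{lemma}
\begin{proof}
By Markov's inequality, the probability is at most
\[
e^{m/2}\,\E e^{-m\norm{y+\mu g}^2/(2b^2)}
\le e^{m/2}(1+m\mu^2/b^2)^{-m/2}.
\]
It is therefore at most $\min\{1,(2b/(\mu\sqrt m))^m\}$.
\end{proof}

\section{Problem Statement}
We consider the problem
\begin{equation}\tag{CP}
f^\ast=\min_{x\in\X}f(x),\qquad \X=\{x\in\R^n:\norm x\le1\},
\end{equation}
for $f\in\mathcal C_0$ or $f\in\mathcal C_1$. A query at $x\in\R^n$ returns
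$\hat f(x)$, the sum of $f(x)$ and a fresh $\mathcal N(0,V^2)$ variable.
Throughout, we assume $V\ge L$.

\begin{remark}
This oracle is admissible in \cite{PMK} for every bias level $B\ge0$, so our
lower bounds apply to that model. If $L>V$, they can be applied to the
subclass with constant $V$. This preserves the exponents of $T$, but we do not
claim the sharp dependence on $L/V$ in that case.
\end{remark}

\section{Zeroth-Order Mirror Descent Algorithm}
Let $\mathbb D_R(x,y)=R(x)-R(y)-\ip{\nabla R(y)}{x-y}$. Starting at $x_1=0$,
the algorithm draws independent vectors $u_t\sim\mathcal N(0,I_n)$ and computes
\begin{align*}
\tilde g_t&=\frac{\hat f(x_t+\mu_tu_t)-\hat f(x_t)}{\mu_t}\,u_t,\\
x_{t+1}&=\argmin_{x\in\X}\{\alpha_t\ip{\tilde g_t}{x}+\mathbb D_R(x,x_t)\}.
\end{align*}
Its output at time $t$ is $z_t=\sum_{j\le t}w_{t,j}x_j$.

\begin{assumption}\label{as:R}
The mirror map $R$ is convex and differentiable on an open convex set
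containing $\X$, and is $\sigma$-strongly convex on $\X$ for some $\sigma>0$.
\end{assumption}

\begin{assumption}\label{as:S}
The step-sizes $\alpha_t>0$, radii $\mu_t>0$ and weights $w_{t,j}\ge0$ are
deterministic, and $\sum_{j\le t}w_{t,j}=1$.
\end{assumption}

Both assumptions are in force from now on. We call $(\alpha,\mu,w)$ a
\emph{schedule}. No monotonicity or summability is required, and the output
can be the last iterate or the step-size weighted average of \cite{PMK}.
Assumption~\ref{as:R} makes $\nabla R$ continuous. We say that $R$ has
\emph{condition number at most $\kappa$} if $\nabla R$ is
$\kappa\sigma$-Lipschitz on $\X$.

The iterates do not change if we add an affine function to $R$, or multiply
$R$ and all step-sizes by the same number. We therefore normalize so that
$\nabla R(0)=0$ and $\max_\X\norm{\nabla R}=1$. Let $x^\ast$ attain this
maximum, and put $\theta^\ast=\nabla R(x^\ast)$. The point $x^\ast$ will
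minimize all our hard functions.

If $x^\ast$ were interior, a small move along $\theta^\ast$ would raise
$\ip{\theta^\ast}{\nabla R}$ above $1$. Hence $\norm{x^\ast}=1$. Strong
convexity now gives, for $x\in\X$,
\begin{gather}
\sigma\le\ip{\theta^\ast}{x^\ast}\le1,\label{eq:trans}\\
\sigma^2\norm{x-x^\ast}^2\le\norm{\nabla R(x)-\theta^\ast}^2
\le2-2\ip{\theta^\ast}{\nabla R(x)}.\label{eq:cap}
\end{gather}
If the condition number is at most $\kappa$, then
$1\le\kappa\sigma\le\kappa$. In that case $\nabla R$ is $\kappa$-Lipschitz,
and we use the valid modulus $1/\kappa$ as $\sigma$. Finally, the optimality
condition for the update is
\begin{equation}\label{eq:kkt}
\nabla R(x_{t+1})=\nabla R(x_t)-\alpha_t\tilde g_t-\nu_tx_{t+1},
\quad\nu_t\ge0.
\end{equation}

\section{Main Result}
Let $\mathcal F_t$ be generated by all randomness before iteration $t$, and
let $\E_t$ and $\Prob_t$ denote conditioning on it. Fix a subspace
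$\mathcal S\ni\theta^\ast$ of dimension $k$, with orthogonal projector $P$.
Write
\[
Q=I_n-P,\quad m=n-k,\quad \bar x=x-x^\ast,\quad G_t=P\tilde g_t.
\]
The floor of the valley will be $x^\ast+\mathcal S$. By \eqref{eq:grad},
$\E_tG_t=P\nabla f_{\mu_t}(x_t)$.

\subsection{Properties of the Approximated Subgradient}
We first show that the size of $G_t$ is given by a deterministic quantity. For
the class $\mathcal C_i$, define
\begin{equation}\label{eq:N}
\Lambda_t=L(\mu_t\sqrt n)^{i+1},\quad
N_t=\frac{\sqrt k}{\mu_t}\max\Big\{V,\frac{\Lambda_t}{48}\Big\}.
\end{equation}

\begin{lemma}\label{lem:mom}
There is an absolute constant $K\ge1$ such that
$\E_t\norm{G_t}^4\le K^4N_t^4$ for all $f\in\mathcal C_i$. If in addition
$k\le n/2$, $f\le2L$ on $\X$, and
$f(x)\ge\frac L6\norm{Q\bar x}^{i+1}-L$ on $\R^n$, then
$\E_t\norm{G_t}^2\ge N_t^2$.
\end{lemma}
\begin{proof}
Condition on $\mathcal F_t$ and drop the index. We have
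$\mu G=(\Delta+\xi)Pu$, where $\Delta=f(x+\mu u)-f(x)$ and
$\xi\sim\mathcal N(0,2V^2)$ is independent of $u$. For $i=0$,
$|\Delta|\le L\mu\norm u$. For $i=1$,
\[
|\Delta|\le2L\mu\norm u+\tfrac L2\mu^2\norm u^2\le2L+L\mu^2\norm u^2.
\]
Thus the $L^8$ norm of $\Delta+\xi$ is at most $C(V+\Lambda)$. That of
$\norm{Pu}$ is at most $C\sqrt k$, and Cauchy--Schwarz gives the first claim.

For the second, $m\ge n/2$ and $\E\norm{Qu}\ge\sqrt{2m/\pi}$. By symmetry and
convexity,
\[
\E\norm{Q\bar x+\mu Qu}^{i+1}\ge\E\norm{\mu Qu}^{i+1}
\ge\tfrac12(\mu\sqrt n)^{i+1}.
\]
Since $Pu$ and $Qu$ are independent, $\E[\Delta\mid Pu]\ge\Lambda/12-3V$. Hence
\[
\mu^2\E\norm G^2\ge k\big(2V^2+(\Lambda/12-3V)_+^2\big).
\]
This is at least $\mu^2N^2$, because $\Lambda/12-3V\ge\Lambda/48$ when
$\Lambda\ge48V$.
\end{proof}

Next we give functions for which the mean of $G_t$ is small at every radius.
Let $m\ge1$, $a=L/6$ and $0<\epsilon\le a$, and set
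\begin{align*}
f^{(0)}(x)&=\max\{L\norm{Q\bar x},\ \epsilon\norm{P\bar x}\},\\
f^{(1)}(x)&=\sqrt{a^2\norm{Q\bar x}^4+\epsilon^2(1+\norm{P\bar x}^2)}-\epsilon.
\end{align*}
The widths of their valleys are $b_0=\epsilon/L$ and $b_1=\sqrt{\epsilon/a}$.

\begin{lemma}\label{lem:signal}
The function $f=f^{(i)}$ belongs to $\mathcal C_i$, satisfies both inequalities
required of $f$ in Lemma~\ref{lem:mom}, and has $f^\ast=f(x^\ast)=0$. For all
$x\in\X$ and $\mu>0$,
\[
f(x)\ge\frac{\epsilon\norm{\bar x}^4}{24},\qquad
\norm{P\nabla f_\mu(x)}\le\frac{8\epsilon b_i}{\mu\sqrt m}.
\]
\end{lemma}
\begin{proof}
The function $f^{(0)}$ is $L$-Lipschitz and at least
$\epsilon\norm{\bar x}/\sqrt2$, and $\norm{\bar x}\le2$ on $\X$. This gives all
claims for $i=0$ except the last.

The function $F=f^{(1)}+\epsilon$ is the norm of
$\Gamma=(a\norm{Q\bar x}^2,\epsilon,\epsilon P\bar x)$. If $J$ is the Jacobian
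of $\Gamma$, then $J^\top J\preceq4a^2\norm{Q\bar x}^2Q+\epsilon^2P$ and
\[
\nabla^2F=\frac{J^\top(I-\Gamma\Gamma^\top/F^2)J+2a^2\norm{Q\bar x}^2Q}{F}.
\]
So $0\preceq\nabla^2F\preceq6aQ+\epsilon P\preceq LI_n$. As
$\nabla F(x^\ast)=0$, we get $f^{(1)}\in\mathcal C_1$ and $f^{(1)}\le2L$ on
$\X$. Clearly $f^{(1)}\ge a\norm{Q\bar x}^2-L$. On $\X$ we have
$\norm{P\bar x}^2+\norm{Q\bar x}^4\ge\norm{\bar x}^4/8$. The growth bound
follows from $\sqrt{1+v}-1\ge v/3$ for $0\le v\le2$.

For the last claim, note that almost everywhere
$P\nabla f(x)=h(\norm{Q\bar x},\norm{P\bar x})P\bar x$, where
\begin{align*}
h(q,r)&=(\epsilon/r)\mathbf 1\{q<b_0r\}&&(i=0),\\
0\le h(q,r)&=\epsilon^2/F\le\epsilon\min\{1,b_1^2/q^2\}&&(i=1).
\end{align*}
Fix $x$ and put $\bar h(r)=\E h(\norm{Q\bar x+\mu Qu},r)$. By
Lemma~\ref{lem:ball}, $0\le\bar h\le4\epsilon b_i/(\mu\sqrt m)$. For $i=1$ this
uses $\min\{1,b^2/q^2\}=\int_0^1\mathbf 1\{q\le b/\sqrt v\}\,dv$.

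Let $p=P\bar x$, and let $\phi$ be the density of $\mu Pu$ on $\mathcal S$. Then
$P\nabla f_\mu(x)=\int\bar h(\norm y)\,y\,\phi(y-p)\,dy$. By symmetry, this
vector is a multiple of $p$. Its inner product with $p$ is
\[
\frac12\int\bar h(\norm y)\,\ip py\,\big(\phi(y-p)-\phi(y+p)\big)\,dy.
\]
The factor multiplying $\bar h$ is nonnegative, and the expression equals
$\norm p^2$ when $\bar h$ is replaced by $1$. Therefore
$\norm{P\nabla f_\mu(x)}\le\norm p\sup\bar h\le2\sup\bar h$.
\end{proof}

\subsection{Almost Sure Lower Bound for the ZOMD Algorithm}
\begin{theorem}\label{th:as}
Let $n\ge2$, $V\ge L$ and $\omega(t)\to\infty$, and let $R$ satisfy
Assumption~\ref{as:R}. There is $f\in\mathcal C_0$ such that, for every
schedule satisfying Assumption~\ref{as:S},
\[
\limsup_{t\to\infty}\ \omega(t)\,t^{1/4}\,(f(z_t)-f^\ast)=\infty
\quad\text{a.s.}
\]
\end{theorem}

The proof rests on the following lemma. It says that the output cannot
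concentrate at $x^\ast$ while the accumulated signal-to-noise ratio along
$\mathcal S$ is small. It uses only \eqref{eq:kkt} and moments of $G_t$, not
the form of the estimator.

\begin{lemma}\label{lem:repel}
For each $K\ge1$ there are $c_0=c_0(\sigma,K)\in(0,1/2]$ and numbers
$\delta(r)=\delta(r,R,K)\in(0,r]$, $0<r\le\sigma/2$, with the following
property. Let $s\le T$. Suppose that there are deterministic $N_t>0$ and
$\eta_t\ge0$ such that $\sum_{s\le t<T}\eta_t^2\le c_0^2$ and, for $s\le t<T$,
\begin{enumerate}
\item[(a)] $\E_t\norm{G_t}^2\ge N_t^2$, $\E_t\norm{G_t}^4\le K^4N_t^4$ and
$\norm{\E_tG_t}\le c_0N_t$;
\item[(b)] if $\norm{x_t-x^\ast}\le r$, then $\E_tG_t$ is within distance
$\eta_tN_t$ of the ray $\{\lambda\theta^\ast:\lambda\ge0\}$.
\end{enumerate}
Then, on the event $\{\min_{t\le s}\norm{x_t-x^\ast}>r\}$,
\[
\Prob_s\big(\norm{z_T-x^\ast}\ge\delta(r)\big)\ge c_0/2.
\]
If $R$ has condition number at most $\kappa$, then $c_0$ and $\delta(r)$ depend
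on $R$ only through $\kappa$, and do not depend on $n$.
\end{lemma}
\begin{proof}
Put $\gamma=\sigma/2$ and $\rho=\sigma^2r^2/4$, and rescale:
\[
y_t=\frac{P(\nabla R(x_t)-\theta^\ast)}{\rho},\quad
W_t=-\frac{\alpha_tG_t}{\rho},\quad v_t=\frac{\alpha_tN_t}{\rho}.
\]
The numbers $v_t$ are deterministic. On $\mathcal S$, define
\[
\psi(y)=-\ip{\theta^\ast}{y}+\gamma\big(\sqrt{1+\norm y^2}-1\big).
\]
Then $\psi(0)=0$, $\norm{\nabla\psi}\le2$ and
$\ip{\nabla\psi}{\theta^\ast}\le0$. Since $\ip{\theta^\ast}{y_t}\le0$, both terms
of $\psi(y_t)$ are nonnegative. By \eqref{eq:cap},
\begin{equation}\label{eq:zone}
\psi(y_t)\le2\ \Longrightarrow\ \norm{x_t-x^\ast}\le r.
\end{equation}

Fix a smooth $\chi:\R\to\R$ with $0\le\chi'\le1$ that is the identity on
$(-\infty,1]$ and constant on $[2,\infty)$. Let $\Psi=\chi\circ\psi$. Then
$0\le\Psi(y_t)\le2$. The first three derivatives of $\Psi$ are bounded in
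operator norm by an absolute constant.

\emph{Claim 1: $\Psi(y_{t+1})\ge\Psi(y_t+W_t)$.}

If $\psi(y_{t+1})>2$, the left side is the maximum of $\chi$. Otherwise,
\eqref{eq:trans} and \eqref{eq:zone} give
$\ip{\theta^\ast}{x_{t+1}}\ge\sigma-r\ge\gamma$. Thus
$\ip{\nabla\psi(y)}{Px_{t+1}}\le0$ for every $y\in\mathcal S$. The claim follows
because $y_t+W_t=y_{t+1}+(\nu_t/\rho)Px_{t+1}$ by \eqref{eq:kkt}.

\emph{Claim 2: there are $C_1\ge1$ and $0<v_0\le C_1^{-1/2}$, depending only on
$\sigma$ and $K$, such that $v_t\le v_0$ implies}
\begin{equation}\label{eq:small}
\E_t\Psi(y_{t+1})\ge(1-C_1v_t^2)\Psi(y_t)
+\frac{\gamma v_t^2}{12}-\frac{24\eta_t^2}{\gamma}.
\end{equation}

Expand $\E_t\Psi(y_t+W_t)$ around $y_t$. The first-order term vanishes unless
$\psi(y_t)\le2$. In that case (b) applies, and
$\ip{\nabla\Psi}{\theta^\ast}\le0$ gives
\[
\ip{\nabla\Psi(y_t)}{\E_tW_t}\ge-2\eta_tv_t
\ge-\frac{\gamma v_t^2}{24}-\frac{24\eta_t^2}{\gamma}.
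\]
If $\Psi(y_t)\le\gamma/3$, then $\sqrt{1+\norm{y_t}^2}\le4/3$ and
\[
\nabla^2\Psi(y_t)=\nabla^2\psi(y_t)\succeq\gamma(3/4)^3I\succeq(\gamma/3)I.
\]
The second-order term is then at least $\gamma v_t^2/6$. If
$\Psi(y_t)>\gamma/3$, it is at least $-CK^2v_t^2$. In both cases it is at least
$v_t^2(\gamma/6-C_1\Psi(y_t))$, where $C_1=1+3CK^2/\gamma$. The remainder has
absolute value at most $CK^3v_t^3$, which is at most $\gamma v_t^2/24$ for small
enough $v_0$. Claim~1 now gives \eqref{eq:small}.

\emph{Claim 3: put $c_2=\gamma v_0/(5120K^4)$ and
$c_1=c_2^3v_0/(128K^2)$. If $c_0\le c_2$ and $v_t>v_0$, then
$\E_t\Psi(y_{t+1})\ge c_1$.}

Let $Y=y_t+W_t$ and $Z=(\norm{y_t}^2+v_t^2)^{1/2}\ge v_0$. By (a),
\[
\E_t\norm Y^2\ge Z^2-2c_0\norm{y_t}v_t\ge Z^2/2
\]
and $\E_t\norm Y^4\le(2KZ)^4$. Lemma~\ref{lem:pz} gives
$\Prob_t(\norm Y\ge Z/2)\ge1/(256K^4)$. By convexity and $v_0\le1$,
\[
\sqrt{1+Z^2/4}-1\ge\frac Z{v_0}\Big(\sqrt{1+v_0^2/4}-1\Big)\ge\frac{v_0Z}{10}.
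\]
Also $-\ip{\theta^\ast}{\E_tY}\ge-c_0Z$. Hence
$\E_t\psi(Y)\ge2c_2Z-c_0Z\ge c_2Z$, while $\E_t\psi(Y)^2\le16K^2Z^2$. A second
use of Lemma~\ref{lem:pz} gives
\[
\Prob_t\big(\psi(Y)\ge c_2v_0/2\big)\ge c_2^2/(64K^2).
\]
On this event $\Psi(y_{t+1})\ge c_2v_0/2$ by Claim~1, and elsewhere
$\Psi(y_{t+1})\ge0$. This proves Claim~3.

Now set
\[
c_3=\min\Big\{c_1,\frac{\gamma}{12C_1}\Big\},\quad
c_0=\min\Big\{c_2,\frac{c_3}{8},\sqrt{\frac{\gamma c_3}{48}}\Big\}.
\]
Work on the event in the statement, and let $U_t=\E_s\Psi(y_t)$. By
\eqref{eq:zone}, $U_s\ge1$. Since $v_t$ is deterministic, Claims 2 and 3 give
\[
U_{t+1}\ge\min\{U_t,c_3\}-24\eta_t^2/\gamma.
\]
By induction, $U_t\ge c_3-24c_0^2/\gamma\ge c_3/2$ for $s\le t\le T$. As
$\Psi\le2$, we get $\Prob_s(\Psi(y_t)\ge c_3/4)\ge c_3/8$. As
$\Psi(y_t)\le2\norm{y_t}$, it follows that
\[
\Prob_s\big(\norm{\nabla R(x_t)-\theta^\ast}\ge c_0\rho\big)\ge c_0.
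\]

Choose $d\in(0,r]$ such that $\norm{\nabla R(x)-\theta^\ast}<c_0\rho$ whenever
$x\in\X$ and $\norm{x-x^\ast}<d$. For condition number at most $\kappa$, take
$d=c_0\rho/\kappa$. The variable
\[
M=\sum_{t\le T}w_{T,t}\mathbf 1\{\norm{x_t-x^\ast}\ge d\}\in[0,1]
\]
satisfies $\E_sM\ge c_0$, so $\Prob_s(M\ge c_0/2)\ge c_0/2$. Finally,
$1-\ip{x^\ast}{x}\ge\norm{x-x^\ast}^2/2$ on $\X$, so
\[
\norm{z_T-x^\ast}\ge1-\ip{x^\ast}{z_T}\ge Md^2/2.
\]
The lemma holds with $\delta(r)=c_0d^2/4$.
\end{proof}

The probability in Lemma~\ref{lem:repel} does not depend on $r$. We can
therefore use it at infinitely many scales of a single function.

\begin{proof}[Proof of Theorem~\ref{th:as}]
Take $\mathcal S=\R\theta^\ast$, so that $k=1$. Let $K$ and $N_t$ be as in
Lemma~\ref{lem:mom} with $i=0$, and let $c_0$ and $\delta$ be as in
Lemma~\ref{lem:repel}. Define
\[
r_1=\sigma/2,\quad \delta_j=\delta(r_j),\quad r_{j+1}=\delta_j/16.
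\]
Choose increasing integers $T_j$ with $\omega(T_j)\delta_j\ge j$. Put
$\epsilon_0=c_0L/20$ and $\epsilon_j=\epsilon_0T_j^{-1/4}$, and define
\begin{align*}
\varphi(v)&=\max\Big\{-2\epsilon_0v,\ \sup_{j\ge1}\epsilon_j(v-4r_{j+1})\Big\},\\
f(x)&=\max\big\{L\norm{Q\bar x},\ \varphi(-\ip{\theta^\ast}{\bar x})\big\}.
\end{align*}
The function $\varphi$ is convex and nonnegative, with $\varphi(0)=0$. Its slope
is $-2\epsilon_0$ on $(-\infty,0)$, lies in $[0,\epsilon_0]$ on $(0,\infty)$, and
lies in $[0,\epsilon_j]$ on $(0,4r_j)$. Thus $f\in\mathcal C_0$, $f^\ast=0$, and
both parts of Lemma~\ref{lem:mom} apply. If $\norm{\bar x}\ge\delta_j$, then
$\norm{Q\bar x}$ or $|\ip{\theta^\ast}{\bar x}|$ is at least $\delta_j/2$.
Therefore
\begin{equation}\label{eq:growth}
\norm{\bar x}\ge\delta_j\ \Longrightarrow\ f(x)\ge\epsilon_j\delta_j/4.
\end{equation}

To bound the drift, fix $x=x_t$ and $\mu=\mu_t$, and put
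$\ell=-\ip{\theta^\ast}{\bar x}$. The function
$\pi(b)=\Prob(L\norm{Q\bar x+\mu Qu}<b)$ is nondecreasing, and
$\pi(b)\le2b/(L\mu)$ by Lemma~\ref{lem:ball}. With $g\sim\mathcal N(0,1)$,
\[
\E_tG_t=-\theta^\ast\,\E q(\ell+\mu g),\qquad
q(v)=\varphi'(v)\,\pi(\varphi(v)).
\]
We have $|q(v)|\le8\epsilon_0^2|v|/(L\mu)$ and $\E|\ell+\mu g|\le2+\mu$. Also
$N_t\ge L(2+\mu)/(50\mu)$ by \eqref{eq:N}. Hence
\[
\norm{\E_tG_t}\le400(\epsilon_0/L)^2N_t\le c_0N_t,
\]
which completes condition (a).

Suppose now that $\norm{\bar x}\le r_j$, so that $|\ell|\le r_j$. We pair the
arguments $\ell+v$ and $\ell-v$ for $v\ge0$. If $v\ge3r_j$, then
\[
\varphi(\ell-v)=2\epsilon_0(v-\ell)\ge\epsilon_0(v+\ell)\ge\varphi(\ell+v).
\]
Comparing the slopes as well gives $q(\ell+v)+q(\ell-v)\le0$. If $v<3r_j$, both
arguments are below $4r_j\le2$, and each value of $q$ is at most
$4\epsilon_j^2/(L\mu)$. Therefore
\[
\E q(\ell+\mu g)\le\frac{4\epsilon_j^2}{L\mu}\le\frac{c_0}{\sqrt{T_j}}\,N_t.
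\]
So condition (b) holds with $r=r_j$, $T=T_j$ and $\eta_t=c_0/\sqrt{T_j}$.

Given $\mathcal F_t$, the pair consisting of $u_t$ and the observed difference
of values has a joint density. Hence $\tilde g_t$ has a density. By
\eqref{eq:kkt}, the equality $x_{t+1}=x^\ast$ confines $\tilde g_t$ to a line,
which is a null set since $n\ge2$. Almost surely, then, no iterate equals
$x^\ast$.

Let $A_j=\{\norm{z_{T_j}-x^\ast}\ge\delta_j\}$ and $A=\limsup_jA_j$, and fix
$s$. Since $r_j\to0$, Lemma~\ref{lem:repel} shows that almost surely
$\Prob_s(A_j)\ge c_0/2$ for all large $j$. The reverse Fatou lemma gives
$\Prob_s(A)\ge c_0/2$. By L\'evy's zero--one law, $\Prob_s(A)\to\mathbf 1_A$
almost surely as $s\to\infty$. Thus $\Prob(A)=1$. On $A_j$, \eqref{eq:growth}
gives $\omega(T_j)T_j^{1/4}f(z_{T_j})\ge j\epsilon_0/4$, and the theorem
follows.
\end{proof}

For the converse we use the standard mirror descent inequality, as in the proof
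of Theorem~1 of \cite{PMK}. Let $x^\circ$ minimize $f\in\mathcal C_i$ on $\X$,
and let $\zeta_t=\tilde g_t-\E_t\tilde g_t$. With \eqref{eq:smooth}, it reads
\begin{multline}\label{eq:md}
\sum_{t\le T}\alpha_t(f(x_t)-f^\ast)\le\mathbb D_R(x^\circ,0)
+\sum_{t\le T}\alpha_t\Lambda_t\\
+\sum_{t\le T}\frac{\alpha_t^2\norm{\tilde g_t}^2}{2\sigma}
+\sum_{t\le T}\alpha_t\ip{\zeta_t}{x^\circ-x_t}.
\end{multline}
Our normalization gives $\mathbb D_R(x^\circ,0)\le1$.

\begin{corollary}
In the setting of Theorem~\ref{th:as}, consider the exponents $p$ for which some
schedule gives $f(z_t)-f^\ast=O(t^{-p})$ almost surely for each
$f\in\mathcal C_0$. Their supremum is $1/4$.
\end{corollary}
\begin{proof}
Theorem~\ref{th:as} excludes $p>1/4$. Take $\alpha_t=t^{-3/4}$,
$\mu_t=t^{-1/4}$ and $w_{t,j}$ proportional to $\alpha_j$. Lemma~\ref{lem:mom}
with $k=n$ gives $\alpha_t^2\E\norm{\tilde g_t}^2=O(1/t)$. Also
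$\alpha_t\Lambda_t=O(1/t)$. Divide the $t$-th term of each sum on the right of
\eqref{eq:md} by $\ln^2(t+1)$. The first two series then have nonnegative terms
and finite mean, and the third is an $L^2$-bounded martingale. All three
converge almost surely. Kronecker's lemma and convexity give
$f(z_T)-f^\ast=o(T^{-1/4}\ln^2T)$ almost surely.
\end{proof}

\subsection{Matching Bounds -- Finite Time Analysis}
A valley of dimension about $n/2$ gives the dependence on the dimension as well.

\begin{theorem}\label{th:finite}
Let $n\ge2$ and let $R$ satisfy Assumption~\ref{as:R}. There is $c=c(R)>0$ with
the following property. Let $V\ge L$, $T\ge n^2V^2/L^2$ and $i\in\{0,1\}$, and
put
\[
\mathcal E_0=\Big(\frac{n^2L^2V^2}{T}\Big)^{1/4},\qquad
\mathcal E_1=\Big(\frac{n^2LV^2}{T}\Big)^{1/3}.
\]
\begin{enumerate}
\item There is $f\in\mathcal C_i$ such that every schedule satisfying
Assumption~\ref{as:S} has
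\[
\Prob\big(f(z_T)-f^\ast\ge c\,\mathcal E_i\big)\ge c.
\]
\item Some schedule with constant step-size and radius has
$\E f(z_T)-f^\ast\le\mathcal E_i/c$ for all $f\in\mathcal C_i$.
\end{enumerate}
If $R$ has condition number at most $\kappa$, then $c$ depends only on $\kappa$.
\end{theorem}
\begin{proof}
Let $\tau=n^2V^2/(L^2T)\le1$, so that $\mathcal E_0=L\tau^{1/4}$ and
$\mathcal E_1=L\tau^{1/3}$. Take $k=\lfloor n/2\rfloor$, so that $km\ge n^2/6$.
Let $K$ and $c_0$ come from Lemmas~\ref{lem:mom} and~\ref{lem:repel}, and let
$f=f^{(i)}$ with $\epsilon=c_0\mathcal E_i/20$. For both values of $i$,
\[
\epsilon b_i\le\frac{c_0}{20}L\sqrt\tau=\frac{c_0nV}{20\sqrt T}.
\]
Whatever the radius $\mu_t$ is, Lemma~\ref{lem:signal} gives
\begin{equation}\label{eq:snr}
\frac{\norm{\E_tG_t}}{N_t}\le\frac{8\epsilon b_i}{V\sqrt{km}}
\le\frac{20\epsilon b_i}{nV}\le\frac{c_0}{\sqrt T}.
\end{equation}
Hence Lemma~\ref{lem:repel} applies with $s=1$, $r=\sigma/2$ and
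$\eta_t=c_0/\sqrt T$. With probability at least $c_0/2$ we have
$\norm{z_T-x^\ast}\ge\delta(r)$, and then
$f(z_T)-f^\ast\ge\epsilon\,\delta(r)^4/24$. This proves the first part.

The second part is the known calculation. Take uniform weights and
\[
\mu=\frac{\tau^{1/(2i+4)}}{\sqrt n},\quad N=\frac{\sqrt nV}{\mu},\quad
\alpha=\frac{\sqrt\sigma}{KN\sqrt T}.
\]
Then $\Lambda_t=N/\sqrt T=\mathcal E_i\le V$. Lemma~\ref{lem:mom} with $k=n$
gives $\E\norm{\tilde g_t}^2\le K^2N^2$. Taking expectations in \eqref{eq:md}
yields $\E f(z_T)-f^\ast\le(1+2K/\sqrt\sigma)\mathcal E_i$.
\end{proof}

\begin{remark}
The functions $f^{(i)}$ are symmetric about $x^\ast$, so $x^\ast$ minimizes their
smoothed versions for every $\mu$. The slow rate thus occurs even when smoothing
does not move the minimizer at all. Its cause here is that smoothing flattens
the floor of the valley.
\end{remark}

\begin{remark}
The lower bound in Theorem~\ref{th:finite} also covers mini-batches. Suppose that
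step $t$ averages $B_t$ independent estimates, where the $B_t$ are deterministic
and sum to at most $T$. Replace $N_t$ by $N_t/\sqrt{B_t}$ and take
$\eta_t=c_0\sqrt{B_t/T}$. Averaging divides the second moment by at most $B_t$.
For $B$ independent copies of a centred vector $X$, the fourth moment of the
norm of their sum is at most $3B^2\E\norm X^4$. Together with \eqref{eq:snr},
this verifies Lemma~\ref{lem:repel} with $4K$ in place of $K$.
\end{remark}

\subsection{The One-Dimensional Case}
A line has no room for a valley, and there a varying radius improves the
exponent.

\begin{theorem}\label{th:one}
Let $n=1$, $R(x)=x^2/2$, $V\ge L$ and $T\ge2$. There is a schedule, depending
only on $T$ and $V$, such that for all $f\in\mathcal C_0$,
\[
\E f(z_T)-f^\ast\le CV\,T^{-1/2}\ln^{5/2}T.
\]
\end{theorem}
\begin{proof}
Use $J=\lceil\log_2T\rceil$ stages of $H=\lfloor(T-1)/J\rfloor$ steps each. In
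stage $j$, take $\mu=2^{-j}$ and $\alpha=\mu^2/(V\sqrt H)$. Output
$z_T=x_{JH+1}$. For the analysis, put $\lambda=\sqrt{2\ln T}\ge1$ and
\[
F_j(x)=\min\{f(y):y\in\X,\ |y-x|\le\lambda2^{-j}\}.
\]
Then $F_0(0)=f^\ast$, and $f\le F_J+L\lambda/T$ on $\X$.

Fix a stage $j$ and a point $y\in\X$, and let $d(x)=(|x-y|-\lambda\mu)_+$. We
claim that, for $x\in\X$,
\begin{equation}\label{eq:oned}
d(x)\sign(x-y)f_\mu'(x)\ge F_j(x)-f(y)-4L/T.
\end{equation}
If $d(x)=0$, this holds because $F_j(x)\le f(y)$. Otherwise assume by symmetry
that $x'=x-\lambda\mu>y$. The right derivative $f'_+$ is nondecreasing and
bounded by $L$ in absolute value, so
\[
f_\mu'(x)\ge f'_+(x')-2L\,\Prob(u<-\lambda)\ge f'_+(x')-2L/T.
\]
Multiply by $d(x)=x'-y\le2$. Convexity and $f(x')\ge F_j(x)$ give
\eqref{eq:oned}.

Relabel the iterates of the stage as $x_0,\dots,x_H$, and append one fictitious
step with the same parameters. The function $d^2/2$ has a $1$-Lipschitz
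derivative, and projection onto $\X$ does not increase it. Also
$\E_t\tilde g_t^2\le3L^2+2V^2/\mu^2\le3V^2/\mu^2$. With $\beta=6V/\sqrt H$,
\eqref{eq:oned} therefore gives
\[
\tfrac12\E_td(x_{t+1})^2\le\tfrac12d(x_t)^2
-\alpha\big(F_j(x_t)-f(y)-\beta\big).
\]
Let $A_l$ be the average of the last $l$ numbers among
$\E F_j(x_0),\dots,\E F_j(x_H)$. If $y$ is a measurable function of $x_{H-l}$,
summing over $t=H-l,\dots,H$ yields
\begin{equation}\label{eq:suffix}
A_{l+1}\le\E f(y)+\beta+\frac{\E d(x_{H-l})^2}{2\alpha(l+1)}.
\end{equation}

We pass to the last iterate by the suffix argument of Shamir and Zhang
\cite{SZ}. For $1\le l\le H$, let $y$ be the smallest minimizer in the
definition of $F_j(x_{H-l})$. Then $d(x_{H-l})=0$, and \eqref{eq:suffix} gives
\[
lA_l=(l+1)A_{l+1}-\E F_j(x_{H-l})\le lA_{l+1}+\beta.
\]
Hence $A_1\le A_{H+1}+\beta(1+\ln H)$. Next use \eqref{eq:suffix} with $l=H$ and
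the smallest minimizer in the definition of $F_{j-1}(x_0)$. Now
$d(x_0)\le\lambda\mu$, and we obtain
\[
\E F_j(x_H)\le\E F_{j-1}(x_0)+\beta(2+\ln H)+\frac{V\ln T}{\sqrt H}.
\]
Summing over the $J$ stages and using $H\ge T/(4J)$ completes the proof.
\end{proof}

\section{Conclusion}
On the ball in dimension at least two, and for $V\ge L$, the trade-off in the
smoothing radius observed in \cite{PMK} is a property of ZOMD itself. For each
fixed mirror map satisfying Assumption~\ref{as:R}, no deterministic schedule
improves the worst-case exponents $1/4$ and $1/3$, and the first is also the best
almost sure exponent. In dimension one, a decreasing radius removes the
trade-off for the Euclidean algorithm up to logarithms. The lower bounds do not
cover schedules that adapt to the observations, anisotropic perturbations, or
mirror maps whose condition number grows with the horizon. Which of these changes
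is enough to improve the exponent is left open.

\end{document}
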